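# Orbits of uniformly bounded length for Deep Equilibrium Mirror Descent in Poisson inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Equilibrium Mirror Descent (DEQ-MD) reconstructs an image from Poisson data by running Mirror Descent with Burg's entropy on a Kullback–Leibler fidelity plus a neural regularizer. The main theorem of Daniele, Villa, Vaiter and Calatroni asserts that each orbit converges to a critical point when the regularizer is analytic. We strengthen it to a uniform statement. For a given architecture, a single constant bounds the length of all orbits, for bounded weights, operators and photon counts, and for all bounded step-sizes $\tau\le 1/L$. The initialization needs only a bounded fidelity and may be arbitrarily close to the boundary of the orthant. Moreover, the logarithm of each pixel has a uniformly bounded number of monotone phases, up to an error of uniformly bounded variation. With backtracking, the same bounds hold over two steps, whereas the length itself can be infinite. We also show that the length cannot be controlled by the decrease of the objective, as it is in the Kurdyka–Łojasiewicz theory. The proof uses instead the subanalytic preparation theorem and an induction on dimension.

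## 1 Introduction

In photon-limited imaging, one observes $y\sim\mathrm{Poiss}(Ax)$, where $A\in\mathbb R_{\ge0}^{m\times n}$ has no zero row and $x\ge0$ is the unknown image. A variational reconstruction minimizes
$$\Psi=F+\iota_{[0,a]^n},\qquad F(x)=\mathrm{KL}(y,Ax)+R_\theta(x),\tag{1.1}$$
where $R_\theta$ is a regularizer with weights $\theta$, and
$$\mathrm{KL}(y,Ax)=\sum_{j=1}^m \Big(y_j\log\frac{y_j}{(Ax)_j}+(Ax)_j-y_j\Big).$$
A term with $y_j=0$ is read as $(Ax)_j$, also when $(Ax)_j=0$. This fidelity is smooth relative to Burg's entropy $h(x)=-\sum_i\log x_i$ [1], which makes Mirror Descent a natural solver.

Daniele, Villa, Vaiter and Calatroni [9] use this solver as the layer of a deep equilibrium model. Their main result [9, Proposition 4.5] states that, for analytic $R_\theta$ and $\tau<1/L$, the iterates converge to a critical point of $\Psi$. The proof follows the Kurdyka–Łojasiewicz (KŁ) scheme of [3, 14] and requires $\nabla h$ to be Lipschitz on sublevel sets of $\Psi$. This requirement fails when a sublevel set reaches the boundary of the orthant, and we do not rely on that proof.

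The boundary has since received attention. Chen and So [7] and Chen, Fan and So [4] obtain finite length from a scaled KŁ property. It holds for subanalytic objectives when the kernel has a closed domain, but it fails for Burg's entropy [4, Example 2]. For convex problems with logarithmic barriers, De Marchi, Malitsky and Taylor [10] give tight rates for the objective values. In continuous time, Do, Jentzen and Kuckuck [12] prove that definable gradient trajectories do not oscillate. In the variable $\log x$, this shows that each coordinate of an unprojected Burg flow is piecewise monotone. Their Theorem 1.1 concerns one trajectory at a time and does not bound the number of pieces.

An equilibrium layer is evaluated on many data, from many initial points, and with weights that change during training. One would therefore like a guarantee common to all these runs. A common rate of convergence is impossible, because orbits can stall near the boundary for arbitrarily long times [5]. A common bound on the length remains possible. For Euclidean gradient flows such bounds are due to Kurdyka [16] and to D'Acunto and Kurdyka [8], and Josz [15] obtained a discrete counterpart. We are not aware of an earlier uniform bound for Burg's geometry up to the boundary.

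**Contribution.** Section 2 fixes the setting. Section 3 contains the main result, Theorem 3.5. It bounds the length and the number of oscillations of DEQ-MD orbits by a constant independent of the weights, the operator, the data, the initialization and the step-size. It also shows that the stopping rule of [9] with tolerance $\varepsilon$ is met after $O(1/\varepsilon)$ iterations, uniformly. The convergence statement of [9] follows as a special case. Section 4 shows that several stronger statements are false, and Section 5 concludes. The results we use from subanalytic geometry are in Appendix A, and the longer proofs are in Appendix B.

## 2 Deep Equilibrium Mirror Descent

Products, quotients, exponentials and logarithms of vectors are componentwise. We write $\Pi_W$ for the orthogonal projection onto a linear subspace $W$. A linear subspace is *rational* if it is spanned by rational vectors. *Definable* means globally subanalytic (Appendix A).

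### 2.1 The layer

Let $D_h(x',x)=\sum_i\big(x'_i/x_i-1-\log(x'_i/x_i)\big)$. The DEQ-MD iteration is $x^{k+1}=T_{\tau_k}(x^k)$, where
$$T_\tau(x)=\operatorname*{argmin}_{x'\in(0,a]^n}\ \langle\nabla F(x),x'\rangle+\tfrac1\tau D_h(x',x).$$
Explicitly,
$$\frac1{x_i^{k+1}}=\max\Big\{\frac1a,\ \frac1{x_i^k}+\tau_k\,\partial_iF(x^k)\Big\}.\tag{2.1}$$
A number $L>0$ is a *NoLip constant* if $Lh-F$ is convex on $(0,a]^n$. A point $x\in\operatorname{dom}\Psi$ is *critical* if $-\nabla F(x)$ is normal to $[0,a]^n$ at $x$.

### 2.2 Instances and step-sizes

Fix $m,n,a$, a bound $B\ge1$, and $\gamma,\eta\in(0,1)$.

**Assumption 2.1.** The map $(\theta,x)\mapsto R_\theta(x)$ is definable on $\Theta\times(-1,a+1)^n$. Each $R_\theta$ is $C^3$, and its derivatives of orders $0$ to $3$ have norm at most $B$.

This holds, for $B$ large enough, for every network with analytic activations (Softplus, tanh, sigmoid) whose weights range over a ball. In particular it covers both parameterizations used in [9].

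An *instance* consists of $\theta\in\Theta$, an operator $A\in[0,B]^{m\times n}$, data with $y_j\in\{0\}\cup[1/B,B]$, and an initialization
$$x^0\in(0,a]^n\quad\text{with}\quad \mathrm{KL}(y,Ax^0)\le B.$$
The condition on $y$ holds for all photon counts up to $B$. No lower bound is imposed on the pixels of $x^0$.

We consider two step-size rules.

- **(C) Constant step.** $\tau_k=\tau$ with $0<\tau\le\min\{B,1/L\}$, where $L$ is any NoLip constant of the instance.
- **(BT) Backtracking** [9, 14]. The initial step-size lies in $(0,B]$. At each iteration, the current step-size is multiplied by $\eta$ as many times as needed to obtain
$$\Psi(x^k)-\Psi(T_\tau(x^k))\ge\tfrac\gamma\tau D_h(T_\tau(x^k),x^k).$$
The accepted value is kept for the next iteration. It may be much larger than $1/L$.

## 3 Convergence theory

We measure oscillation as follows.

**Definition 3.1.** A continuous real function on an interval is *$N$-monotone* if the interval is a union of at most $N$ subintervals, on each of which either the total increase or the total decrease of the function is at most $N$. A sequence is $N$-monotone if its piecewise linear interpolant is.

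Up to enlarging $N$, this property is preserved by monotone changes of time, by concatenating a bounded number of pieces, and by adding a function whose variation is bounded by a given constant.

### 3.1 A substitute for the Kurdyka–Łojasiewicz property near the boundary

In the variable $\log x$, iteration (2.1) resembles a Euclidean gradient method, and the boundary lies at infinity. We therefore study approximate gradient curves in logarithmic coordinates. To simplify signs, we orient them uphill.

**Definition 3.2.** A *family of potentials* $\mathcal P$ is a family of $C^1$ functions $\phi_\vartheta$ on open sets $\Omega_\vartheta\subset\mathbb R^M$ such that the set $\{(\vartheta,e^{\phi_\vartheta(\omega)},e^\omega):\omega\in\Omega_\vartheta\}$ is definable.

A *path* in a rational subspace $W\subset\mathbb R^M$ is a locally Lipschitz map $(z,u,s)$ from an interval to $W\times\mathbb R\times\mathbb R$ such that, almost everywhere,
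$$\dot u\ge0,\qquad \dot s\ge0,\qquad \|\dot z\|^2\le\dot u\,\dot s.\tag{3.1}$$
Its *velocity* is $v=\dot z/\dot s$ where $\dot s>0$, and $v=0$ elsewhere. The model case is $dz/ds=\nabla\phi(z)$ with $u=\phi(z)$. The *reversal* $t\mapsto(z,-u,-s)(-t)$ is again a path. It has velocity $-v$ and corresponds to the potential $-\phi$.

**Definition 3.3.** Let $C_0\ge1$ and $\kappa>0$. A path in $W$ is *tame of type* $(W,\mathcal P,C_0,\kappa)$ if $u\ge0$ and there are $\phi\in\mathcal P$ and a measurable set $\mathcal B$ of exceptional times such that:

1. $\int_{\mathcal B}e^{\kappa u}\,ds\le C_0$;
2. at each time outside $\mathcal B$, we have $\|v\|\ge1/C_0$, and some point $\omega$ satisfies
$$\|\Pi_W\omega-z\|+|\phi(\omega)-u|+\|\nabla\phi(\omega)-v\|\le C_0e^{-\kappa u}.\tag{3.2}$$

The components of $\omega$ orthogonal to $W$ are auxiliary variables, with respect to which $\phi$ is almost stationary. They will represent the multipliers of the constraint $x\le a$, as well as the directions removed during the induction.

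**Proposition 3.4 (Uniform bound on oscillations).** For every type, every $\zeta\in\mathbb R^M$ and every $\alpha\in\mathbb R$, there is $N$ such that $\langle\zeta,z\rangle+\alpha s$ is $N$-monotone along all tame paths of that type.

*Proof.* See Appendix B.3. ∎

The argument draws on three earlier ideas. At large scale, the graph of a potential looks like a finite union of rational affine pieces, as for Bergman's logarithmic limit sets [2]. A monotone ratio, in the spirit of the control functions of Kurdyka, Mostowski and Parusiński [17], limits how often a path changes direction. We then remove one direction and rescale time, as Soudry et al. [22] do for exponential losses. The difficulty here is to make each of these steps uniform in the potential and in the path.

### 3.2 Uniform convergence results for DEQ-MD

**Theorem 3.5 (Uniformly bounded length).** Under Assumption 2.1 there is a constant $N$, depending only on the family $\{R_\theta\}$ and on $m,n,a,B,\gamma,\eta$, such that the following holds for every instance.

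(i) Under rule (C),
$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le N,$$
and each sequence $(\log x_i^k)_k$ is $N$-monotone.

(ii) Under either rule,
$$\sum_{k=0}^\infty\|x^{k+2}-x^k\|\le N,$$
and each sequence $\big(\tfrac12(\log x_i^k+\log x_i^{k+1})\big)_k$ is $N$-monotone.

(iii) Under either rule and for every $\varepsilon\in(0,1)$, at most $N/\varepsilon$ indices $k$ satisfy $\|\log x^{k+1}-\log x^k\|\ge\varepsilon$.

(iv) Under either rule, $x^k$ converges to a critical point $x^\infty$ of $\Psi$, possibly on the boundary.

*Proof.* See Appendix B.4. ∎

**Remark 3.6 (Comparison with [9]).** Take one analytic regularizer, any $A$ and $y$, and any $x^0>0$. Let $\Theta$ be a point, start from $x^1\in(0,a]^n$, and choose $B$ large. Then (iv) gives the convergence asserted in [9, Proposition 4.5 and Corollary 5.1]. Parts (i)–(iii) have no counterpart there. In (iii), the usual summation of the descent inequality [3] gives only $O(\varepsilon^{-2})$.

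**Corollary 3.7 (Uniform well-posedness).** For every instance, $x^\infty$ is a fixed point of the continuous extension of the layer to $\operatorname{dom}\Psi$. For $\varepsilon\in(0,1)$, the stopping test $\|x^{k+1}-x^k\|<\varepsilon\|x^{k+1}\|$ fails at most $2N/\varepsilon$ times. Under (C), moreover:

(a) for any depths $k_1<k_2<\cdots$, at most $N/\varepsilon$ indices $j$ satisfy $\|x^{k_{j+1}}-x^{k_j}\|\ge\varepsilon$;

(b) each pixel crosses each intensity band $[b,2b]$ at most $N(3N+1)$ times, however small $b>0$ is.

*Proof.* The extension is $x_i\mapsto x_i/\max\{x_i/a,\,1+\tau x_i\partial_iF(x)\}$. The step-size is eventually constant (Appendix B.4), so $x^\infty$ is fixed. The stopping test holds whenever $\|\log x^{k+1}-\log x^k\|<\varepsilon/2$, so (iii) applies. Part (a) follows from the length bound. For (b), upward and downward crossings alternate. On each of the $N$ intervals given by (i), one of the two kinds occurs at most $N/\log2$ times. Counting also the crossings that straddle two intervals, and enlarging $N$ if necessary, gives the bound. ∎

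**Remark 3.8 (Continuous time).** Inside $(0,a)^n$, (2.1) is the Euler scheme, in the variable $1/x$, for
$$\dot x_i=-x_i^2\,\partial_iF(x).\tag{3.3}$$
Since $N$ does not depend on $\tau$ and length is lower semicontinuous, the length bound passes to (3.3). Every polynomial is of the form (1.1) with $y=0$ and $A=I$, and its coefficients can be normalized by rescaling time. Hence, for polynomial $F$, the length of any trajectory of (3.3) contained in $(0,a)^n$ is bounded in terms of $n$, $a$ and $\deg F$ alone.

## 4 Examples

In this section $y=0$, $A=I$ and $R=F-\sum_ix_i$, with $F$ a polynomial.

**Example 4.1 (The decrease of $\Psi$ does not control the length).** Let $a=1$, $F=x_1(1+x_2)$ and $x^0=(\varepsilon,1)$. Then
$$1/x_1^{k+1}=1/x_1^k+\tau(1+x_2^k),\qquad 1/x_2^{k+1}=1/x_2^k+\tau x_1^k.$$
Thus $\sum_kx_1^k=\infty$ and $x^k\to0$. The orbit has length at least $1$, while $\Psi$ decreases by only $2\varepsilon$. No KŁ-type estimate "length $\le\psi(\text{decrease})$" with $\psi(0^+)=0$ can therefore hold. Also $x_2^k\ge1/(1+\tau\varepsilon k)$, so no rate of convergence is common to all initializations.

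**Example 4.2 (Backtracking orbits can have infinite length).** Let $a=2$ and
$$F=x_1+(1-x_1/2)(x_2-1)^2.$$
Put $p_k=x_1^k$ and $t_k=1/x_2^k-1$. With step-size $1$, and as long as $0<|t_k|\le p_k\ll1$,
$$\frac1{p_{k+1}}=\frac1{p_k}+1+O(t_k^2),\qquad t_{k+1}=-t_k\,\frac{1-p_k-t_k}{1+t_k}.$$
Up to $O(p_k^2)$, the increments of $\log|t_k|$, $\log p_k$ and $t_k$ are $-p_k-2t_k$, $-p_k$ and $-2t_k$ respectively. So $\log(|t_k|/p_k)-t_k$ has increments $O(p_k^2)$, whose sum is $O(p_0)$.

Take $t_0=\varepsilon p_0$, with $\varepsilon$ and $p_0$ small. By induction, $|t_k|/p_k\in[\varepsilon/2,2\varepsilon]$ for all $k$, and $p_k\sim1/k$. Furthermore,
$$F(x^k)-F(x^{k+1})=p_k^2\big(1+O(p_0+\varepsilon^2)\big),\qquad D_h(x^{k+1},x^k)=p_k^2\big(\tfrac12+O(p_0+\varepsilon^2)\big).$$
Hence (BT) always accepts the step-size $1$. Since $t_k$ alternates in sign and has order $1/k$, the length is infinite. Part (i) of Theorem 3.5 thus does not extend to (BT).

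**Example 4.3 (Part (iii) is sharp).** For $n=a=1$, $F=x$, $\tau=1$ and $x^0=1$, we get $x^k=1/(k+1)$. About $1/\varepsilon$ logarithmic increments exceed $\varepsilon$.

**Example 4.4 (Derivative bounds do not suffice).** Take an arbitrarily long smooth embedded arc in $(0,a)^2$. Prescribing a function and its gradient along the arc gives a smooth $F$ for which the arc is a trajectory of (3.3). Approximate $F$ in $C^2$ by a polynomial $P$. The iteration for $\varepsilon P$ with step-size $1$ is the iteration for $P$ with step-size $\varepsilon$, so it follows the arc closely when $\varepsilon$ is small. Lengths are therefore unbounded over the polynomials of $C^3$ norm at most $1$, although each orbit has finite length. The joint definability in Assumption 2.1 cannot be dropped.

## 5 Conclusions and outlook

For a fixed architecture and bounded parameters, all forward passes of DEQ-MD obey one bound on their length and on their oscillations, including those that end on the boundary. With backtracking the bound holds over two steps, and it can fail over one.

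The constant $N$ is not explicit, and it depends on the number of pixels and on the bound on the weights. Estimating it for convolutional architectures is a natural next question. The proof does not cover nonsmooth activations, or line searches in which the step-size may increase again.

## A Definitions and results in subanalytic geometry

The globally subanalytic sets form the smallest class that contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes, and that is closed under Boolean operations, products and projections [13]. A function is definable if its graph is. Compositions of definable functions are definable. So are rational powers, and the restrictions of $\exp$ and $\log$ to compact intervals of their domains.

Consequently, finite unions of families of potentials are families of potentials. If $\phi$ ranges over a family of potentials and $b$ over $\mathbb R$, then for fixed $\ell\in\mathbb Q^M$ and $C>0$ the following are also families of potentials:
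$$\pm\phi-\langle\ell,\cdot\rangle+b,\qquad\text{and}\qquad \log\frac{C}{b-\phi}\ \text{ on }\{0<b-\phi<2C\}.$$

**Theorem A.1 (Preparation theorem [18, 21]).** Let $g_1,\dots,g_l$ be definable functions on a definable set $S\subset\mathbb R^q\times\mathbb R$, with variables $(x,t)$. Then $S$ has a finite partition into definable graphs $\{x\in S_0,\ t=c(x)\}$ and bands $\{x\in S_0,\ c_-(x)<t<c_+(x)\}$, where $c_\pm$ are definable or identically infinite. On each band there is a definable function $c$ such that $t-c(x)$ has constant nonzero sign and
$$g_i(x,t)=b_i(x)\,|t-c(x)|^{\alpha_i}\,U_i(\psi(x,t)).$$
Here $\psi$ is a bounded map with finitely many components $d_j(x)|t-c(x)|^{\beta_j}$. The functions $b_i,d_j$ are definable and the exponents are rational. Each $U_i$ is positive and analytic near the closure of the range of $\psi$.

We use the following standard consequence; compare [6].

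**Corollary A.2 (Monomial charts with parameters).** Let $g_1,\dots,g_l$ be definable on a definable set $S\subset\mathbb R^q\times\mathbb R^p$, with variables $(\vartheta,t)$. Then $S$ has a finite partition with the following property. Each piece comes with an integer $d\ge0$, finitely many vectors $\alpha_i,\beta_j\in\mathbb Q^d$, a compact set $\mathcal K$, and positive analytic functions $U_i$ near $\mathcal K$. Each nonempty fiber of the piece over $\vartheta$ is the image of an open subset of $\mathbb R^d$ under a map $\mu\mapsto t(\mu)$, along which
$$g_i=b_i(\vartheta)\,e^{\langle\alpha_i,\mu\rangle}\,U_i(\psi(\mu)),\qquad \psi(\mu)=\big(d_j(\vartheta)e^{\langle\beta_j,\mu\rangle}\big)_j\in\mathcal K.$$
Moreover, if $p\ge1$, then $t_1(\mu)$ is either constant or of the form $c(\vartheta)\pm e^{\mu_1}$.

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Apply Theorem A.1 to the last variable. On a graph, apply the induction hypothesis to the restricted functions.

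On a band, apply it on the base to the functions $b_i$, $d_j$, $c$ and the finite ones among $c_\pm$. Then append the coordinate $\log|t_p-c|$. The new parameter domain is open because $c$ and $c_\pm$ are continuous in the previous coordinates.

Each component of the map $\psi$ of Theorem A.1 becomes a monomial times a factor bounded above and below by positive constants. That monomial is therefore bounded, and we add it to the list. Let $\mathcal K$ be the closure of the range of the enlarged list. By continuity, the composed factors are positive and analytic near $\mathcal K$. The last assertion holds by construction. ∎

## B Proofs of Section 3

In B.1–B.3, the positive constants $c,C$, the symbol $O(\cdot)$ and the word "bounded" refer to bounds that depend only on the family or type under consideration, and on $\zeta,\alpha$ in B.3. They never depend on the individual potential or path. The same holds for every new type that we construct. The direction of an affine subspace $E$ is denoted by $\vec E$.

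### B.1 Geometry of a family of potentials

**Lemma B.1.** Let $\mathcal P$ be a family of potentials. There is a finite set $\mathcal E$ of rational subspaces of $\mathbb R^{M+1}$ such that every $\phi\in\mathcal P$ has the following properties.

(i) There is a set $\mathcal A_\phi$ of boundedly many affine subspaces, with directions in $\mathcal E$, such that for every $\omega$ and every $K\ge1$, some $E\in\mathcal A_\phi$ satisfies
$$\operatorname{dist}\big((\omega,\phi(\omega)),E\big)\le CK,\qquad \|\Pi_{\vec E}(\nabla\phi(\omega),-1)\|\le Ce^{-K}\big(1+\|\nabla\phi(\omega)\|\big).$$

(ii) There is a set $\mathcal C_\phi\ni0$ of boundedly many real numbers such that, for every $\omega$,
$$\|\nabla\phi(\omega)\|\ge c\min\{1,\operatorname{dist}(\phi(\omega),\mathcal C_\phi)\}.$$

*Proof.* Apply Corollary A.2 to the set in Definition 3.2, with $t=(e^\phi,e^\omega)$, and to the positive functions $t_i$. Taking logarithms, the graph of $\phi_\vartheta$ is covered by boundedly many maps, defined on open sets, of the form
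$$\mu\mapsto(\omega,\phi(\omega))=b(\vartheta)+Q\mu+V(\psi(\mu)).\tag{B.1}$$
The rational matrix $Q$ and the map $V$ do not depend on $\vartheta$. Both $V$ and its differential are bounded on $\mathcal K$. Every directional derivative of (B.1) is orthogonal to $(\nabla\phi,-1)$.

(i) Fix $\mu$ and $K$, and let $J=\{j:|\psi_j(\mu)|>e^{-K}\}$. Choose $J_0\subset J$ such that $(\beta_j)_{j\in J_0}$ is a basis of the span of $(\beta_j)_{j\in J}$. Put
$$H=\{\mu':\langle\beta_j,\mu'\rangle=-\log|d_j(\vartheta)|\text{ for }j\in J_0\},\qquad E=b(\vartheta)+QH.$$
The subspace $E$ depends only on $\vartheta$, the chart and $J_0$, and its direction does not depend on $\vartheta$. For $j\in J$ we have $\big|\log|\psi_j(\mu)|\big|\le K+C$. Hence $\operatorname{dist}(\mu,H)\le CK$, which gives the first bound.

For $\xi\in\vec H$, the derivative $\partial_\xi\psi_j=\langle\beta_j,\xi\rangle\psi_j$ vanishes if $j\in J$, and is $O(e^{-K}\|\xi\|)$ otherwise. So the derivative of (B.1) along $\xi$ is $Q\xi+O(e^{-K}\|\xi\|)$. Every unit vector of $\vec E$ equals $Q\xi$ for some bounded $\xi\in\vec H$. This gives the second bound.

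(ii) If $t_1=e^\phi$ is constant on a chart, put that value of $\phi$ in $\mathcal C_\phi$. Otherwise $e^\phi=c(\vartheta)\pm e^{\mu_1}$. Since $\partial\omega/\partial\mu_1$ is bounded by (B.1),
$$|1-c(\vartheta)e^{-\phi}|=|\partial\phi/\partial\mu_1|\le C\|\nabla\phi\|.$$
If $c(\vartheta)\le0$, the left side is at least $1$. If $c(\vartheta)>0$, it is at least $\frac12\min\{1,|\phi-\log c(\vartheta)|\}$, and we put $\log c(\vartheta)$ in $\mathcal C_\phi$. ∎

### B.2 Two lemmas on paths

The first lemma produces tame paths near finitely many values of $u$.

**Lemma B.2.** Fix $W$, $\mathcal P$, $C_0\ge1$ and $\kappa\in(0,1)$. Let $(z,u,s)$ be a path in $W$, let $\phi\in\mathcal P$, and let $\mathcal C$ be a set of at most $C_0$ real numbers such that $\rho:=\operatorname{dist}(u,\mathcal C)\le C_0$. Suppose that a measurable set $\mathcal B$ satisfies $\int_{\mathcal B}\rho^{1-\kappa}ds\le C_0$. Suppose also that, at each time outside $\mathcal B$, we have $\|v\|\ge\rho/C_0$ and some $\omega$ satisfies
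$$\|\Pi_W\omega-z\|\le C_0\rho^\kappa,\qquad|\phi(\omega)-u|+\|\nabla\phi(\omega)-v\|\le C_0\rho^{1+\kappa}.$$
Then time splits into boundedly many intervals, on each of which $z$ is either constant or, up to reversal, the first component of a tame path in $W$ of a fixed type.

*Proof.* Cut at the points of $\mathcal C$ and at the midpoints between consecutive ones. This gives boundedly many intervals, because $u$ is monotone. Where $u$ is constant, so is $z$, by (3.1). On any other interval we may assume, after reversal, that $\rho=b-u>0$ for a constant $b$. Set
$$u'=\log\frac{C_0}\rho,\qquad ds'=\rho\,ds,\qquad\phi'=\log\frac{C_0}{b-\phi}.$$
Since $\dot u'\dot s'=\dot u\dot s$, the triple $(z,u',s')$ is a path. Its velocity is $v'=v/\rho$.

Choose $\rho_0\in(0,1)$ with $C_0\rho_0^\kappa\le\frac12$. Let $\mathcal B'$ consist of $\mathcal B$ and the times at which $\rho>\rho_0$ or $\|v\|>\rho^{1-\kappa/2}$. On $\mathcal B'\setminus\mathcal B$ we have $\|v\|\ge c\rho^{1-\kappa/2}$, so (3.1) gives $ds\le C\rho^{\kappa-2}du$. Therefore
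$$\int_{\mathcal B'}e^{\kappa u'/2}ds'\le C\int_{\mathcal B'}\rho^{1-\kappa/2}ds\le C+C\int_0^{C_0}\rho^{\kappa/2-1}d\rho\le C.$$
Outside $\mathcal B'$, we have $1/C_0\le\|v'\|\le\rho^{-\kappa/2}$ and $|b-\phi(\omega)-\rho|\le C_0\rho^{1+\kappa}\le\rho/2$. It follows that
$$\phi'(\omega)=u'+O(\rho^\kappa),\qquad\nabla\phi'(\omega)=\frac{\nabla\phi(\omega)}{b-\phi(\omega)}=v'+O(\rho^{\kappa/2}).$$
This is (3.2) with exponent $\kappa/2$. ∎

The second lemma finds an almost conserved linear quantity on each of boundedly many intervals.

**Lemma B.3.** The time interval of a tame path in $W$ splits into boundedly many subintervals with the following property. On each, after a monotone change of time and possibly a reversal, $z$ and $s$ are components of a tame path $(z,r,s)$ in $W$ of a fixed type. This path is parameterized by $r$ itself, and it satisfies $\dot s\le C$ and
$$\int e^{cr}\,\big|\langle e_0,\dot z\rangle-e_1\dot s\big|\,dr\le C.\tag{B.2}$$
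Here $(e_0,e_1)\in W\times\mathbb R$ belongs to a fixed finite set of nonzero rational vectors.

*Proof.* **Step 1: parameterization.** Put
$$r(t)=u(t)-\inf u+\int_{\mathcal B\cap(-\infty,t]}ds.$$
Then $\dot r\ge\dot u$. Also $\dot r\ge\dot s/C_0^2$, because $\dot u\ge\|v\|^2\dot s\ge\dot s/C_0^2$ outside $\mathcal B$. Hence $z$ and $s$ are Lipschitz functions of $r$, and in this parameter
$$\|\dot z\|^2\le\dot s\le C.$$
Moreover $r\le u+C_0$ and $r=u+\mathrm{const}+O(e^{-\kappa u})$. After adding a constant to $\phi$, the path $(z,r,s)$ is therefore tame.

Write
$$\Gamma(r)=(z(r),r),\qquad p(r)=(\dot z,-\dot s)=\dot s\,(v,-1).$$
Let $\mathcal A$ consist of the orthogonal projections onto $W\times\mathbb R$ of the subspaces in $\mathcal A_\phi$. Their directions lie in a fixed finite set of rational subspaces, which we again call $\mathcal E$. We enlarge $\mathcal E$ so that it contains $W\times\mathbb R$ and is invariant under reflection of the last coordinate.

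The vector $(v,-1)$ lies in $W\times\mathbb R$, and unit vectors of the projected directions have bounded preimages. So Lemma B.1(i) and (3.2) show that, for $r\notin\mathcal B$ and $1\le K\le\kappa r$, some $E\in\mathcal A$ satisfies
$$\operatorname{dist}(\Gamma(r),E)\le CK,\qquad\|\Pi_{\vec E}\,p(r)\|\le Ce^{-K}.\tag{B.3}$$
Since $\|p\|\le C\sqrt{\dot s}$, the Cauchy–Schwarz inequality gives
$$\int_{\mathcal B}e^{\kappa r/4}\|p\|\,dr\le C.\tag{B.4}$$

**Step 2: vertices.** For each subfamily $\mathcal A'\subset\mathcal A$ whose directions intersect in $\{0\}$, choose a point $X_{\mathcal A'}$ minimizing $\max_{E\in\mathcal A'}\operatorname{dist}(\cdot,E)$, and call it a *vertex*. The function $\max_{E\in\mathcal A'}\operatorname{dist}(\cdot,\vec E)$ is one of finitely many norms. Hence, for every $X$,
$$\|X-X_{\mathcal A'}\|\le C\max_{E\in\mathcal A'}\operatorname{dist}(X,E).\tag{B.5}$$

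Let $\mathcal H$ consist of $0$ and the last coordinates of the vertices. Cut time into boundedly many intervals on which $\operatorname{dist}(r,\mathcal H)$ is affine. On each interval, take this distance minus its infimum as the new parameter, reversing the path if the slope is $-1$. Translate and reflect $\phi$ and $\mathcal A$ accordingly.

The new parameter, again called $r$, is at most the old one. So tameness, (B.3) and (B.4) persist. It now starts at $0$, and
$$\text{every vertex is at distance at least } r\text{ from }\Gamma(r).\tag{B.6}$$
For the rest of the proof we place the origin of $W\times\mathbb R$ at $\Gamma(0)$. Then $\|\Gamma(r)\|\le C_1r$ for a constant $C_1$.

**Step 3: aligned intervals.** Call an interval $I$ *aligned* if there is a vector $e=(e_0,e_1)$, from a fixed finite set of nonzero rational vectors, such that
$$r\in I,\quad E\in\mathcal A,\quad\operatorname{dist}(\Gamma(r),E)\le cr\quad\Longrightarrow\quad e\in\vec E.$$
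On an aligned interval, apply (B.3) with $K$ a small multiple of $r$. This gives $|\langle e,p\rangle|\le Ce^{-c'r}$ for $r\notin\mathcal B$ larger than a constant. Together with (B.4), it proves (B.2). On an initial interval $[0,r_0]$ with $r_0$ bounded, (B.2) is trivial. It thus suffices to cover the remaining times by boundedly many aligned intervals.

Fix $r_1>0$. By (B.5) and (B.6), the members of $\mathcal A$ within distance $cr_1$ of $\Gamma(r_1)$ have a common nonzero direction, provided $c$ is small. This direction can be chosen from a fixed finite set of rational vectors. Since $\Gamma$ is Lipschitz, $[r_1,(1+c')r_1]$ is aligned for a smaller constant $c'$. Hence *every interval whose endpoints have bounded ratio is a union of boundedly many aligned intervals*, and we may discard boundedly many such intervals.

**Step 4: long intervals.** Let $d_E=\operatorname{dist}(0,E)$. Discard $[0,r_0]$, for a large constant $r_0$, and the intervals $[d_E/(C_1+1),d_E]$ for $E\in\mathcal A$. Let $J$ be one of the boundedly many remaining intervals, and let $r_-$ be its left endpoint. Each $E\in\mathcal A$ satisfies either $d_E\le r_-$, or $\operatorname{dist}(\Gamma(r),E)\ge r$ throughout $J$.

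Put $\xi=z/r$, so that $\|\xi\|\le C_1$. For $r\in J$,
$$\operatorname{dist}(\Gamma(r),E)<r\quad\Longrightarrow\quad\operatorname{dist}\big((\xi,1),\vec E\big)\le\frac{\operatorname{dist}(\Gamma(r),E)+r_-}{r}.\tag{B.7}$$
Define
$$\sigma(r)=\min_{H\in\mathcal E}\big(\operatorname{dist}((\xi,1),H)+\|\Pi_Hp\|\big).$$
Taking $H=W\times\mathbb R$ gives $\sigma\le\|p\|\le C$. Outside $\mathcal B$, (B.3) with $K=\sqrt r$ and (B.7) give $\sigma\le Cr^{-1/2}+r_-/r$. With (B.4), we obtain $\int_J\sigma\,dr/r\le C$.

Since $r\dot\xi=\dot z-\xi$, we have the identity
$$\|\dot z-\xi\|^2+\big(\dot s-\|\dot z\|^2\big)=-\langle p,(\xi,1)\rangle-\frac r2\frac d{dr}\|\xi\|^2.$$
Both terms on the left are nonnegative and bounded, and their sum is at least $c\,\|p-(\xi,-\|\xi\|^2)\|^2$. On the right, $|\langle p,(\xi,1)\rangle|\le C\sigma$. Integrating against $dr/r$ gives
$$\int_J\big\|p-(\xi,-\|\xi\|^2)\big\|^2\,\frac{dr}r\le C.$$
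Consequently
$$\int_J\Lambda(\xi(r))^2\,\frac{dr}r\le C,\quad\text{where}\quad\Lambda(\xi)=\min_{H\in\mathcal E}\big(\operatorname{dist}((\xi,1),H)+\|\Pi_H(\xi,-\|\xi\|^2)\|\big).\tag{B.8}$$

If $\Lambda(\xi)=0$, then $(\xi,1)\in H$ and $(\xi,-\|\xi\|^2)\perp H$ for some $H\in\mathcal E$. Subtracting these two vectors shows that
$$\Pi_H(0,1)=\frac{(\xi,1)}{1+\|\xi\|^2}.$$
So the zero set $\Xi$ of $\Lambda$ is finite and consists of rational vectors. Choose $\epsilon\in(0,1)$, depending only on $\mathcal E$, such that:

- distinct points of $\Xi$ are more than $4\epsilon$ apart;
- for $\xi^*\in\Xi$ and $H\in\mathcal E$, the inequality $\operatorname{dist}((\xi^*,1),H)\le4\epsilon$ implies $(\xi^*,1)\in H$.

By compactness, $\Lambda\ge c$ on the set where $\|\xi\|\le C_1$ and $\operatorname{dist}(\xi,\Xi)\ge\epsilon$.

The function $\xi$ is Lipschitz in $\log r$. Divide $J$ into cells of a fixed small logarithmic length, on each of which $\xi$ varies by at most $\epsilon$. By (B.8), only boundedly many cells contain a point with $\operatorname{dist}(\xi,\Xi)>2\epsilon$. Discard these cells, a possible incomplete last cell, and $[r_-,r_-/\epsilon]$.

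Boundedly many intervals remain. On each of them, $\xi$ stays within $2\epsilon$ of a single $\xi^*\in\Xi$. If $\operatorname{dist}(\Gamma(r),E)\le\epsilon r$ there, then (B.7) gives $\operatorname{dist}((\xi^*,1),\vec E)\le4\epsilon$, and so $(\xi^*,1)\in\vec E$. These intervals are therefore aligned. ∎

### B.3 Proof of Proposition 3.4

We argue by induction on $\dim W$, for all types and all $\zeta,\alpha$ at once. If $W=\{0\}$, the function is $\alpha s$, which is monotone.

Otherwise, it suffices to treat one interval given by Lemma B.3. A reversal only changes the sign of $\alpha$. If $e_0=0$, then $\int e^{cr}\dot s\,dr\le C$. Since $\|\dot z\|^2\le\dot s$, the variations of $s$ and $z$ are bounded, and we are done. Assume from now on that $e_0\ne0$.

**1. Removing one direction.** Put
$$\ell=\frac{e_1e_0}{\|e_0\|^2},\qquad W'=W\cap e_0^\perp,\qquad z'=\Pi_{W'}z,\qquad u'=r-2\langle\ell,z\rangle+\|\ell\|^2s.$$
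By (B.2),
$$\dot z=\dot z'+\ell\dot s+q,\qquad\int e^{cr}\|q\|\,dr\le C.\tag{B.9}$$
Hence $\langle\zeta,z\rangle+\alpha s$ differs by a function of variation at most $C$ from
$$g=\langle\zeta,z'\rangle+\alpha's,\qquad\alpha'=\alpha+\langle\zeta,\ell\rangle.$$
There are only finitely many possibilities for $W'$, $\ell$ and $\alpha'$. It remains to treat $g$.

The triple $(z',u',s)$ is a path in $W'$. Indeed,
$$\dot u'\dot s\ge\|\dot z-\ell\dot s\|^2\ge\|\dot z'\|^2,$$
and $\dot u'=1$ wherever $\dot s=0$. Also $\dot u'\le C$. By (B.9), its velocity is $v'=v-\ell-q/\dot s$ where $\dot s>0$, and
$$u'=r-\langle\ell,z\rangle+b+O(e^{-cr})$$
for some constant $b$.

Let $\phi'=\phi-\langle\ell,\cdot\rangle+b$. Add to $\mathcal B$ the times at which $\|q\|>e^{-cr/2}\dot s$, with $c$ as in (B.9). Then, for a constant $\kappa'>0$, we have $\int_{\mathcal B}e^{\kappa'r}ds\le C$. Outside $\mathcal B$, the point $\omega$ of (3.2) satisfies
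$$\|\Pi_{W'}\omega-z'\|+|\phi'(\omega)-u'|+\|\nabla\phi'(\omega)-v'\|\le Ce^{-\kappa'r}.\tag{B.10}$$
Here we used $\langle\ell,\omega\rangle=\langle\ell,\Pi_W\omega\rangle$. Since $\dot s\le C$, we may also add the times $r\le r_0$ to $\mathcal B$, for a large constant $r_0$.

Let $\rho=\operatorname{dist}(u',\mathcal C_{\phi'})$. As $u'$ is monotone, time splits into boundedly many intervals on which either $\rho\ge1$ or $\rho\le1$.

**2. Intervals with $\rho\ge1$.** Lemma B.1(ii) and (B.10) give $\|v'\|\ge c$ outside $\mathcal B$. Moreover $0\le u'-\inf u'\le Cr$. So $(z',u'-\inf u',s)$ is tame in $W'$, and the induction hypothesis applies to $g$.

**3. Intervals with $\rho\le1$, when $\alpha'\ne0$.** Here the variation of $u'$ is bounded, and
$$|\langle\zeta,\dot z'\rangle|\le\|\zeta\|\sqrt{\dot u'\dot s}\le|\alpha'|\dot s+\frac{\|\zeta\|^2}{4|\alpha'|}\dot u'.$$
Thus the total decrease of $\operatorname{sign}(\alpha')\,g$ is bounded.

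**4. Intervals with $\rho\le1$, when $\alpha'=0$.** Add to $\mathcal B$ the times at which $\rho\le e^{-\kappa'r/2}$. Since $\dot s\le C$, we have $\int_{\mathcal B}\rho^{1/2}ds\le C$. Outside $\mathcal B$, the right side of (B.10) is at most $Ce^{-\kappa'r_0/4}\rho^{3/2}$. For $r_0$ large, Lemma B.1(ii) then gives $\|v'\|\ge c\rho$.

So Lemma B.2 applies with exponent $1/2$. It produces boundedly many intervals on which $z'$ is constant or belongs to a tame path in $W'$. The induction hypothesis applies there to $g=\langle\zeta,z'\rangle$. ∎

### B.4 Proof of Theorem 3.5

Constants now depend only on the quantities listed in the theorem. Put
$$w^k=\log x^k,\qquad\Delta^k=w^{k+1}-w^k,\qquad\bar w^k=\tfrac12(w^k+w^{k+1}),\qquad v^k=\bar w^{k+1}-\bar w^k.$$
We work with the midpoints $\bar w^k$, because they satisfy a descent inequality with the exact constant required by (3.1). Midpoints and two-step displacements are also used in the study of gradient descent at the edge of stability [19, 20].

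**1. Sufficient decrease.** Let $x\in(0,a]^n$ and $x^+=T_\tau(x)$. Optimality of $x^+$ gives $\tau\langle\nabla F(x),x^+-x\rangle\le-D_h(x^+,x)-D_h(x,x^+)$. For a NoLip constant $L$, this yields the standard inequality [1]
$$\tau\big(F(x)-F(x^+)\big)\ge D_h(x,x^+)+(1-\tau L)D_h(x^+,x).$$
By [1, Lemma 7], the function $\|y\|_1h-\mathrm{KL}(y,A\cdot)$ is convex. So $L_*=mB+a^2B$ is a NoLip constant for every instance. The backtracking test succeeds once $\tau\le(1-\gamma)/L_*$. Hence the step-size changes only a bounded number of times.

Under either rule, $\Psi(x^k)$ is nonincreasing. Thus $|\Psi(x^k)|\le2B$ and $\mathrm{KL}(y,Ax^k)\le3B$, which implies $(Ax^k)_j\ge c$ whenever $y_j>0$.

The two Bregman divergences between $x^k$ and $x^{k+1}$ are $\sum_i(e^{\pm\Delta_i^k}-1\mp\Delta_i^k)$. Under either rule, one of them is at most $\tau_k(\Psi(x^k)-\Psi(x^{k+1}))/\gamma\le C$. Therefore
$$\|\Delta^k\|\le C,\qquad\|\Delta^k\|^2\le C\tau_k\big(\Psi(x^k)-\Psi(x^{k+1})\big).\tag{B.11}$$

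In parts 2–4, we fix a maximal range of consecutive indices $k$ with $\tau_k=\tau_{k+1}=\tau$. There are boundedly many such ranges, and boundedly many other indices. If $x^{k+1}=x^k$, the orbit is constant from then on, so we exclude such $k$. Put
$$G(w)=\tau F(e^w),\qquad G_k=G(w^k),\qquad g^k=\nabla G(w^k),\qquad\delta_k=G_k-G_{k+2}>0.$$
By (B.11), the derivatives of $G$ up to order three are bounded on the segments $[w^k,w^{k+1}]$, and $\|\Delta^k\|^2+\|\Delta^{k+1}\|^2\le C\delta_k$.

**2. A two-step descent inequality.** By (2.1),
$$g^k+\nu^k=e^{-\Delta^k}-\mathbf 1=-\Delta^k+O(\|\Delta^k\|^2),\tag{B.12}$$
where $\nu^k\ge0$ is bounded and supported on $\{i:w_i^{k+1}=\log a\}$. Let $\pi_k=\langle\nu^k,\Delta^k\rangle\ge0$. Taylor's formula and (B.12) give $G_k-G_{k+1}=\pi_k+O(\|\Delta^k\|^2)$. Hence
$$0\le q_k:=\tfrac14\|\Delta^k\|^2+\tfrac12\pi_k\le C(G_k-G_{k+1}).$$
By the trapezoidal rule and (B.12),
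$$G_k-G_{k+1}=\tfrac12\langle\Delta^k+\Delta^{k+1},\Delta^k\rangle+\tfrac12\langle\nu^k+\nu^{k+1},\Delta^k\rangle+O(\delta_k^{3/2}).$$
The first term on the right equals $\|v^k\|^2+\frac14(\|\Delta^k\|^2-\|\Delta^{k+1}\|^2)$. The second is at least $\frac12(\pi_k-\pi_{k+1})$, because $\langle\nu^{k+1},w^{k+2}-w^k\rangle\ge0$. Thus
$$(G_k-q_k)-(G_{k+1}-q_{k+1})\ge\|v^k\|^2-C\delta_k^{3/2}.\tag{B.13}$$

**3. A potential.** On $\mathbb R^M=\mathbb R^n\times\mathbb R^n$, consider the Lagrangian
$$\Phi(w,\lambda)=G(w)+\sum_ie^{\lambda_i}\big(e^{w_i}/a-1\big).$$
We restrict it to the open set where $e^{w_i}<a+1$ and $e^{\lambda_i}<C$ for all $i$, and $(Ae^w)_j>c$ whenever $y_j>0$. Here $C$ is large and $c$ is small. On this set $\Phi$ is uniformly bounded, and the logarithms in KL are evaluated on a fixed compact subinterval of $(0,\infty)$. So these functions, indexed by $(\theta,A,y,\tau)$, form a family of potentials.

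Let $\bar\nu^k=\frac12(\nu^k+\nu^{k+1})$ and $\omega^k=(\bar w^k,\log(\bar\nu^k+\delta_k\mathbf 1))$. We claim that
$$|\Phi(\omega^k)-G_k|+\|\nabla\Phi(\omega^k)+(v^k,0)\|\le C\delta_k.\tag{B.14}$$
Taylor's formula and (B.12) give
$$G(\bar w^k)=\tfrac12(G_k+G_{k+1})+O(\delta_k)=G_k+O(\delta_k),\qquad\nabla G(\bar w^k)=-v^k-\bar\nu^k+O(\delta_k).$$
It remains to show that $\bar\nu_i^k(1-e^{\bar w_i^k}/a)=O(\delta_k)$ for each $i$. These terms are nonnegative, and their sum is at most
$$\langle\bar\nu^k,(\log a)\mathbf 1-\bar w^k\rangle=\tfrac12(\pi_k+\pi_{k+1})+\tfrac14\langle\nu^{k+1}-\nu^k,\Delta^k\rangle.$$
This is $O(\delta_k)$, since (B.12) gives $\|\nu^{k+1}-\nu^k\|\le C\delta_k^{1/2}$. This proves (B.14).

**4. The midpoints are $N$-monotone.** Let $\mathcal C=\mathcal C_\Phi$ and $\rho_k=\operatorname{dist}(G_k,\mathcal C)$. Since $0\in\mathcal C$, we have $\rho_k\le C$. Define
$$\chi(t)=\int_0^t\operatorname{dist}(t',\mathcal C)^{1/2}dt'.$$
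On at least half of $[G_{k+2},G_k]$, the distance to $\mathcal C$ is at least $\delta_k/(4|\mathcal C|)$. Hence $\chi(G_k)-\chi(G_{k+2})\ge c\delta_k^{3/2}$. By (B.13), for a large constant $C_2$, the sequence
$$U_k=G_k-q_k+C_2\big(\chi(G_k)+\chi(G_{k+1})\big)$$
satisfies $U_k-U_{k+1}\ge\|v^k\|^2$.

Let $z(t)$ and $u(t)$ be the piecewise linear interpolants of $(\bar w^k,0)$ and $-U_k$, and let $s(t)=t$. This is a path in $W=\mathbb R^n\times\{0\}$, with velocity $(v^k,0)$ on $(k,k+1)$.

Put $H(t)=t+2C_2\chi(t)$ and $\phi=-H\circ\Phi$. The function $H$ is $C^1$, and it is jointly semialgebraic in $t$ and the points of $\mathcal C$. Since $\phi$ is uniformly bounded, it ranges over a family of potentials. We apply Lemma B.2 to $\phi$ and the set $-H(\mathcal C)$, with $\kappa=1/8$.

On $[k,k+1]$ we have $u=-H(G_k)+O(\delta_k)$. Therefore the distance $\rho$ of that lemma satisfies
$$\rho_k-C\delta_k\le\rho\le C(\rho_k+\delta_k).$$
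Call $k$ *regular* if $\delta_k\le\epsilon_0\rho_k^{7/4}$, where $\epsilon_0$ is a small constant. Let $\mathcal B$ be the union of the intervals $[k,k+1]$ with $k$ not regular, together with the integer times.

If $k$ is not regular, then $\delta_k\ge c(\rho_k+\delta_k)^{7/4}$. Hence
$$\int_k^{k+1}\rho^{7/8}ds\le C\delta_k(\rho_k+\delta_k)^{-7/8}\le C\int_{G_{k+2}}^{G_k}\operatorname{dist}(t,\mathcal C)^{-7/8}dt.$$
The intervals $(G_{k+2},G_k)$ lie in a bounded set and cover each point at most twice. So $\int_{\mathcal B}\rho^{7/8}ds\le C$.

If $k$ is regular and $\epsilon_0$ is small, then $\rho$ is comparable to $\rho_k$ on $[k,k+1]$. Lemma B.1(ii), (B.14) and (B.11) give
$$c\rho_k\le\|v^k\|\le C\delta_k^{1/2}\le C\rho_k^{7/8}.\tag{B.15}$$
Moreover $H'(\Phi(\omega^k))=1+O(\rho_k^{1/2})$. On $(k,k+1)$ it follows that
$$\|\Pi_W\omega^k-z\|\le C\rho^{7/8},\qquad|\phi(\omega^k)-u|+\|\nabla\phi(\omega^k)-(v^k,0)\|\le C\rho^{11/8}.$$
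All the hypotheses of Lemma B.2 hold. Now apply Proposition 3.4 with $\alpha=0$ and $\zeta$ a coordinate vector, and concatenate the pieces and the ranges. Each sequence $(\bar w_i^k)_k$ is then $N$-monotone, with $N$ bounded.

**5. Proof of (ii).** Suppose that a function $g\le\log a$ has total increase, or total decrease, at most $N$ on an interval. Then $e^g$ has variation at most $a(2N+1)$ there. Hence the sequence $e^{\bar w^k}=\sqrt{x^kx^{k+1}}$ has bounded length. By (B.11), the ratios $x_i^{k+1}/x_i^k$ are bounded above and below, so
$$|x_i^{k+2}-x_i^k|\le C\,\big|e^{\bar w_i^{k+1}}-e^{\bar w_i^k}\big|.$$
Summing over $k$ proves (ii).

**6. Proof of (iii).** In each range we have $\delta_k\ge c\rho_k^2$. This follows from (B.15) when $k$ is regular, and from the definition otherwise. If $\|\Delta^k\|\ge\varepsilon$, we thus get $\delta_k\ge c(\varepsilon+\rho_k+\delta_k)^2$, and so
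$$1\le C\int_{G_{k+2}}^{G_k}\big(\varepsilon+\operatorname{dist}(t,\mathcal C)\big)^{-2}dt.$$
The same integral over $\mathbb R$ is at most $2|\mathcal C|/\varepsilon$. Summing over these $k$ proves (iii).

**7. Proof of (iv).** By (ii), the even and odd subsequences converge. By (iii), they have the same limit $x^\infty$. By part 1, $F$ is $C^1$ near $x^\infty$. Let $\tau$ be the final step-size.

Criticality follows from the usual averaging argument [4, 11]. If $x_i^\infty=a$, passing to the limit in (2.1) gives $\partial_iF(x^\infty)\le0$. If $x_i^\infty<a$, then eventually $1/x_i^{k+1}-1/x_i^k=\tau\partial_iF(x^k)$. Therefore
$$\frac1{k\,x_i^k}\longrightarrow\tau\,\partial_iF(x^\infty).$$
This limit is nonnegative, and it is zero if $x_i^\infty>0$. So $x^\infty$ is critical.

**8. Proof of (i).** Assume rule (C). We first show that
$$\|x^{k+1}-x^k\|\le C\|x^{k+2}-x^k\|.\tag{B.16}$$
Let $Y=\operatorname{diag}\big(\sqrt{x^kx^{k+1}}\big)$, and let $S$ be the average of $\tau\nabla^2F$ over the segment $[x^k,x^{k+1}]$. By part 1, $S$ is bounded. The average of $\nabla^2h$ over the same segment is exactly $Y^{-2}$. Since $\tau L\le1$, the bounded symmetric matrix $J=I-YSY$ is positive semidefinite.

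The map $t\mapsto\max\{1/a,t\}$ is nondecreasing and $1$-Lipschitz. Subtracting two consecutive instances of (2.1) therefore gives
$$\frac1{x^{k+2}}-\frac1{x^{k+1}}=P\Big(\frac1{x^{k+1}}-\frac1{x^k}+S(x^{k+1}-x^k)\Big),$$
where $P$ is diagonal with entries in $[0,1]$. Put
$$\xi=Y\Big(\frac1{x^{k+1}}-\frac1{x^k}\Big),\qquad\xi'=Y\Big(\frac1{x^{k+2}}-\frac1{x^k}\Big).$$
Then $Y\xi=x^k-x^{k+1}$, and the previous identity becomes $\xi'=(I+PJ)\xi$. The inverse
$$(I+PJ)^{-1}=I-P^{1/2}\big(I+P^{1/2}JP^{1/2}\big)^{-1}P^{1/2}J$$
is bounded. For $\xi_0=(I+P)^{-1}\xi'$, we have $(I+PJ)(\xi-\xi_0)=PYSY\xi_0$. Hence
$$\|Y\xi\|\le C\|Y\xi_0\|\le C\|Y\xi'\|.$$
Since $Y\xi'=(x^{k+1}/x^{k+2})(x^k-x^{k+2})$, this proves (B.16). Together with (ii), it gives the length bound.

Finally, $w^k=\bar w^k-\frac12\Delta^k$, so it remains to bound $\sum_k\|\Delta^{k+1}-\Delta^k\|$. If $\nu_i^k=\nu_i^{k+1}=0$, then (B.11) and (B.12) give
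$$|\Delta_i^{k+1}-\Delta_i^k|\le C|g_i^{k+1}-g_i^k|\le C\|x^{k+1}-x^k\|.$$
Otherwise $x_i^{k+1}=a$ or $x_i^{k+2}=a$. By (B.11), the three values $x_i^k,x_i^{k+1},x_i^{k+2}$ are then at least $c$, and
$$|\Delta_i^k|+|\Delta_i^{k+1}|\le C\big(\|x^{k+1}-x^k\|+\|x^{k+2}-x^{k+1}\|\big).$$
In both cases, the length bound controls the sum over $k$. Thus $(w_i^k)_k$ differs from $(\bar w_i^k)_k$ by a sequence of variation at most $C$. Enlarging $N$ completes the proof. ∎
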